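# Hardness of Finding Weak Perceptrons for a Committee of Three Binary Perceptrons

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ji and Ma proposed to avoid the cost of training a neural network by voting many perceptrons that are each slightly better than chance. They analyzed one binary-weight perceptron as the target and left nonlinear targets open. We study noise-free data on $\{-1,1\}^d$ labeled by a majority vote of three such perceptrons, under worst-case distributions. A perceptron with error at most $1/3$ always exists. We prove that, unless NP $\subseteq$ BPP, no polynomial-time algorithm finds a perceptron with error at most $1/2-d^{-C}$, for any constant $C$. Unless NP has randomized quasi-polynomial-time algorithms, the advantage $2^{-(\log d)^{1.58}}$ is out of reach even in quasi-polynomial time. Random guessing attains the advantage $2^{-O(\log^2 d)}$ in quasi-polynomial time. Under the second assumption, the critical weakness factor of this problem is therefore quasi-polynomial. The lower bounds extend to sufficiently accurate majority votes and to one-hidden-layer networks of bounded magnitude.**

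***Index Terms*—Weak classifiers, committee machines, boosting, space-complexity, time-complexity, hardness of approximation.**

## I. Introduction

Training a small threshold network is NP-complete [2]. Combining weak classifiers offers a possible way around this obstacle: one accepts a larger network, whose hidden units need only be slightly better than chance and may therefore be cheap to find.

Ji and Ma [1] made this tradeoff quantitative. They gave a perceptron with error $1/2-1/\nu$ the *weakness factor* $\nu$. For a target consisting of one binary-weight perceptron under the uniform distribution, they found a critical value of order $\sqrt{d/\ln d}$. Above it, random guessing and voting take polynomial time and space. They left the analysis of nonlinear problems open.

We treat the first nonlinear committee in their model, a vote of three binary-weight perceptrons on binary features. Its labels contain no noise, and its weights require no precision. Under every distribution, one member of the committee has weakness factor $6$.

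Nevertheless, unless NP $\subseteq$ BPP, no polynomial weakness factor can be attained in polynomial time under all distributions. This holds for every method of selecting a perceptron, including methods that use the data to construct arbitrary weights. Under a stronger standard assumption, the least weakness factor attainable in quasi-polynomial time lies between $2^{(\log d)^{1.58}}$ and $2^{O(\log^2 d)}$. The lower bounds are the contribution of this paper. The upper bound follows from known techniques.

Section II gives definitions and reviews earlier work. Section III relates combined classifiers to their weak members. Section IV describes the algorithm that generates hard samples. Section V states the results, and Section VI concludes. The proofs are in the Appendixes.

## II. Background

### A. Performance and Efficiency

A sample is a pair $(x,t)\in\{-1,1\}^d\times\{-1,1\}$. A *perceptron* is a function $h(x)=\operatorname{sgn}(w^Tx-\theta)$ with real $w$ and $\theta$, where $\operatorname{sgn}0=1$. It is *binary* if $w\in\{-1,1\}^d$ and $\theta=0$. A *three-committee* is a function

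$$C^*(x)=\operatorname{sgn}\big(h_1(x)+h_2(x)+h_3(x)\big)$$

with binary $h_1,h_2,h_3$. The *correlation* of $h$ is $E[t\,h(x)]$. Error at most $1/2-1/\nu$ is equivalent to correlation at least $2/\nu$.

A learner receives independent samples $(x,C^*(x))$. It must succeed with probability at least $2/3$ for every three-committee and every distribution of $x$.

Logarithms are in base two. A quantity is *quasi-polynomial* in $n$ if it is at most $2^{(\log n)^{O(1)}}$. BPQP is the class of problems solvable with bounded error in randomized quasi-polynomial time.

### B. Previous Work

Blum and Rivest [2] proved hardness when the learned network has the same architecture as the target. For an intersection of two halfspaces, this was extended to intersections of any constant number of halfspaces [3]. The closest result to ours is that of Khot and Saket [4]. On real inputs, they rule out a constant advantage for any function of a constant number of halfspaces. This leaves room for the method of [1], where the advantage shrinks and the committee grows with $d$. The hardness results of [5], [6] concern noisy labels.

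Lower bounds for arbitrary output representations are known under cryptographic assumptions [7]–[9]. To exclude all polynomial running times, they need a target whose number of perceptrons grows with $d$.

A constant number of perceptrons with arbitrary weights can be learned in time $2^{\tilde O(\sqrt d)}$ [10], with a refinement for intersections of two in [11]. For polynomially bounded integer weights, Klivans, O'Donnell, and Servedio [12] obtain quasi-polynomial time using the rational approximations of [13]. Lower bounds on threshold degree [14], [15] and sign-rank [16], [17] limit methods based on a fixed set of features. They do not apply to perceptrons chosen after seeing the data.

Our proof borrows several ideas:

- The four-input function in Section IV is due to Ambainis [18]. The gap between the degree and the smallest certificates of its iterates is studied in [19].
- Feeding a function through lookup tables is the indexing construction of [20].
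- The additive functionals we analyze are relatives of the super-assignments of [21].
- Lemma 1 is a Fourier form of the low communication complexity of threshold gates [27].
- Lemma 3 is a variant of the dual form of the bounds in [14], [15], modeled on Stieltjes's log-normal moment example.

### C. Problems To Tackle

We ask three questions about a three-committee.

1) Can a perceptron with some polynomial weakness factor be found in polynomial time?
2) Can polynomially many extra hidden units make training efficient?
3) What weakness factor suffices for random guessing?

## III. Weak Classifiers

At least two members of a three-committee are correct on every sample. Hence one member has error at most $1/3$.

An accurate vote also contains a weak perceptron [25]. Suppose a majority vote of an odd number $K$ of perceptrons has error $\epsilon\le 1/(4K)$. Then

$$E\Big[t\sum_j h_j(x)\Big]\ge 1-\epsilon-\epsilon K\ge \tfrac12, \tag{1}$$

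so some member has correlation at least $1/(2K)$.

A *network* is a function $F(x)=c_0+\sum_j c_j s_j(w_j^Tx)$ with monotone activations $s_j$, such as shifted thresholds, sigmoids, or rectifiers. Its *magnitude* is

$$B=|c_0|+\sum_j|c_j|\max_x|s_j(w_j^Tx)|.$$

Write each activation, on its finite set of arguments, as a constant plus a sum of jumps. This expresses $F$ as a linear combination of perceptrons $\operatorname{sgn}(w_j^Tx-\theta)$, constants included, with absolute coefficients summing to at most $B$. Therefore

$$E(t-F)^2\ge 1-2E[tF]\ge 1-2B\max_{j,\theta}\big|E[t\operatorname{sgn}(w_j^Tx-\theta)]\big|. \tag{2}$$

For even $d$, split $x=(x',x'')$ into halves. A *product test* is a function $\phi(x')\psi(x'')$, where $\phi,\psi$ are complex-valued and have modulus at most one.

*Lemma 1:* For even $d\ge 6$, every perceptron is a linear combination of product tests with absolute coefficients summing to at most $d$.

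The proof is in Appendix A. It thus suffices to make the label almost uncorrelated with every product test.

## IV. Algorithm

The input is a 3-CNF formula of sufficiently large size $n$ and an integer $k\ge1$. We assume $2^k\le(\log n)^a$ for a fixed constant $a$. Put

$$D=2^{k+1},\qquad \sigma=n^{-3^k}.$$

The algorithm generates samples of dimension $n^{O(D)}$. If the formula is unsatisfiable, product tests will have correlation $O(\sigma)$. The hardness comes from the gap between $2^k$ and $3^k$.

A sample encodes three signals, each masked by noise. A satisfying assignment removes two of the three masks, which suffices to determine the label. If there is no such assignment, a linear functional sensitive enough to read a signal is almost always disrupted by its mask. A less sensitive functional sees only low moments of the signals, and these will not depend on the label.

### A. Constraints and Windows

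We use two published results.

*Fact 1 (low-error PCP [22]):* There are constants $q$ and $c_0>0$ and a polynomial-time reduction from 3-CNF formulas of size $n$ to systems of constraints with the following properties. Variables take values in $\{0,1\}^b$, where $b=\Theta(\sqrt{\log n})$. Each constraint involves at most $q$ variables. A satisfiable formula gives a satisfiable system. An unsatisfiable formula gives a system in which no assignment satisfies more than a fraction $2^{-c_0b}$ of the constraints.

*Fact 2 (expander walks; see [23]):* For $0<\lambda\le1/2$, one can efficiently construct on any finite set a regular multigraph of degree $\lambda^{-O(1)}$ with the following property. A random walk with $\ell$ vertices and a uniform start stays inside any given set of density $\mu$ with probability at most $(\mu+\lambda)^\ell$.

Apply Fact 2 to the set of constraints, with $\lambda=2^{-c_0b/2}$ and $\ell=\lceil 8\log n/(c_0b)\rceil$. Call each walk a *window*. For every set $\mathcal B$ of constraints of density at most $\lambda$,

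$$\Pr(\text{a random window lies inside }\mathcal B)\le(2\lambda)^\ell\le n^{-2}. \tag{3}$$

An *outcome* of a window is any assignment to the variables in its constraints. Let $N$ be the larger of $n$ and $2^{qb\ell}$ times the number of windows. Then $N=n^{O(1)}$.

We identify functions of the bits of an assignment with their unique multilinear polynomials. Let $\mathcal M_j$ be the set of monomials supported in a union of at most $j$ windows, including the monomial $1$. Let $\mathcal P_j$ be its integer span. Then

$$|\mathcal M_j|\le N^j,\qquad \mathcal P_i\mathcal P_j\subseteq\mathcal P_{i+j}.$$

Every integer-valued function of one window lies in $\mathcal P_1$. In particular, so does the indicator $V_c$ that constraint $c$ is violated.

### B. Random Partitions

On inputs in $\{0,1\}$, define

$$f_1(y_1,y_2,y_3,y_4)=y_1+y_3-y_1y_3-y_1y_4-y_2y_3+y_2y_4. \tag{4}$$

This equals $y_1\oplus y_3$ if $y_3=y_4$, and $y_2\oplus y_3$ otherwise. Let $f_k$ be the function computed by a complete four-ary tree of these gates of height $k$. It is Boolean and has degree at most $2^k$.

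Take two such trees on disjoint leaves. For $\kappa\in\{0,1\}^2$, let $e_\kappa(y)$ indicate that their pair of outputs is $\kappa$. Its degree is at most $D$.

A random *query* $Q$ assigns to each leaf $i$, independently, a uniform window and a uniform table $\chi_i$ from the outcomes of that window to $\{0,1\}$. Substituting $\chi_i$ for $y_i$ in $e_\kappa$ gives a function $E_\kappa\in\mathcal P_D$. At every assignment, exactly one of the four functions $E_\kappa$ equals one.

The *generators* of $(Q,\kappa)$ are the $\{0,1\}$-valued functions

$$E_\kappa\,\mu\quad\text{and}\quad V_c\,\mu\qquad(\mu\in\mathcal M_{3D},\ c\text{ a constraint}).$$

They lie in $\mathcal P_{4D}$.

Let $\|\cdot\|$ denote distance to zero in $\mathbb R/\mathbb Z$, and put $\eta=N^{-9D}$. An additive map $u:\mathcal P_{4D}\to\mathbb R/\mathbb Z$ is *silent* on $(Q,\kappa)$ if $\|u(g)\|\le\eta\|u(1)\|$ for every generator $g$.

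*Lemma 2:* Suppose the formula is unsatisfiable. For every $\kappa$ and every additive $u$ with $u(1)\ne0$,

$$\Pr_Q\big(u\text{ is silent on }(Q,\kappa)\big)\le2\sigma.$$

This is the main step, and it is proved in Appendix B.

### C. Signals with Matching Moments

*Lemma 3:* Let $r\ge1$ be an integer and $Z=2^{10r}$. There are distributions $P_1,P_{-1}$ on triples of nonzero integers in $[-Z,Z]$, computable in time polynomial in $r$, such that:

1) under $P_1$, all three entries are positive;
2) under $P_{-1}$, at least two entries are negative;
3) all moments of total degree at most $r$ agree.

The proof is in Appendix A. We use the parameters

$$r=D\lceil\log n\rceil,\qquad \rho_0=\frac{2^{-r}}{20Z},\qquad R=\frac{r^2}{(\eta\rho_0)^2}.$$

The numbers $Z$, $1/\rho_0$, and $R$ are integers of size $n^{O(D)}$.

### D. Summary of the Algorithm

One sample is generated as follows.

1) Draw a uniform label $t$ and a signal $z\sim P_t$. Independently draw a query $Q$.
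2) For each $\kappa$, form the mask $X_\kappa=\sum_g c_{\kappa,g}\,g$ over the generators of $(Q,\kappa)$. The coefficients are independent copies of $Z+1+\operatorname{Binomial}(R,1/2)$.
3) Form the polynomials
$$Y_1=z_1-X_{00}-X_{11},\qquad Y_2=z_2-X_{01},\qquad Y_3=z_3-X_{10}.$$
List their coefficients as $Y\in\mathbb Z^{d_0}$, where $d_0=3|\mathcal M_{4D}|$. Each generator has coefficients of modulus at most $N^{4D}$, so we can fix an integer $H=n^{O(D)}$ that always bounds $\|Y\|_\infty$.
4) Put $J=2d_0H$. Draw $v'$ uniformly from $\{1,\ldots,J\}^{d_0}$ and set $v''=v'+Y$. If $v''$ lies outside this box, restart from Step 1).
5) Encode each coordinate $v$ of $v'$ and $v''$ by $2v$ copies of $+1$ followed by $2(J-v)$ copies of $-1$. This gives $x'$ and $x''$. Output $x=(x',x'')$ with label $t$.

The dimension is $d=4Jd_0$. Step 4) accepts with probability at least $1-d_0H/J=1/2$.

## V. Theoretical Analysis

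### A. The Results

We first state the guarantee for the generated distribution. We then derive lower bounds for learning, and compare them with random guessing.

### B. A Bound on Correlation

*Theorem 1:* There is an absolute constant $c$ with the following property. For fixed $a$, sufficiently large $n$, and $2\le2^k\le(\log n)^a$, the algorithm of Section IV has dimension $d\le n^{c2^k}$ and expected time at most $n^{c2^k}$ per sample. Moreover:

1) If the formula is satisfiable, some three-committee labels every generated sample correctly.
2) If it is unsatisfiable, every perceptron $h$ satisfies
$$|E[t\,h(x)]|\le6d\,n^{-3^k}.$$

The proof is in Appendix C.

### C. Space- and Time-Complexity

Say that a learner *attains* $\nu=\nu(d)\ge2$ if it outputs any one of the following, with its weight vectors listed explicitly:

- a perceptron with error at most $1/2-1/\nu$;
- a majority vote of an odd number $K\le\nu$ of perceptrons, with error at most $1/(4K)$;
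- a network of magnitude at most $\nu$, with mean squared error at most $1-1/\nu$.

For a three-committee, all three objects exist with $\nu=6$. For the third, the average of the three members has magnitude one and mean squared error at most $4/9$.

*Theorem 2:* Consider learning three-committees under arbitrary distributions.

1) Unless NP $\subseteq$ BPP, no polynomial-time learner attains $\nu=d^C$ for any constant $C$.
2) Unless NP $\subseteq$ BPQP, no quasi-polynomial-time learner attains $\nu=2^{(\log d)^\gamma}$ for any constant $0<\gamma<\log 3=1.584\ldots$

The proof is in Appendix D.

The same bounds apply to fitting training sets exactly by a vote of at most $\nu$ perceptrons. Such votes have VC-dimension $O(d\nu\log\nu)$. A vote consistent with $\operatorname{poly}(d,\nu)$ random samples therefore has error at most $1/(4\nu)$ with high probability.

### D. A Critical Weakness Factor

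The next statement is the argument of [12], [13], expressed in terms of random guessing.

*Theorem 3:* There are a number $W=2^{O(\log^2d)}$ and an efficiently samplable distribution of perceptrons, both depending only on $d$, with the following property. For every three-committee and every input distribution, a guessed perceptron has correlation at least $1/W$ with probability at least $1/W$. Consequently, guessing, reweighting, and voting fit any $M\ge2$ samples labeled by a three-committee with $O(W^2\log M)$ perceptrons, in expected time $\operatorname{poly}(W,M)$.

The proof is in Appendix E.

Let $\gamma^*$ be the infimum of the exponents $\gamma>0$ for which $2^{(\log d)^\gamma}$ is attainable in quasi-polynomial time. Unless NP $\subseteq$ BPQP, Theorems 2 and 3 give

$$\log 3\le\gamma^*\le2.$$

## VI. Conclusions

Under standard worst-case assumptions, the polynomial tradeoff found in [1] does not extend to a vote of three binary perceptrons under arbitrary distributions. The difficulty arises already in finding the first weak perceptron. Quasi-polynomial resources suffice, and random guessing achieves them.

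Our lower bounds concern the output forms in Section V-C. They do not exclude learners with other output forms, or votes whose error is much larger than the reciprocal of their size. We have not determined $\gamma^*$ exactly, and we do not settle the case of an intersection of two binary perceptrons.

## Appendix A: Proofs of Lemmas 1 and 3

*Proof of Lemma 1:* A perceptron compares a real function of $x'$ with a real function of $x''$. Together these take at most $M=2^{d/2+1}$ values. Replace the values by their ranks $A(x'),A'(x'')\in\{0,\ldots,M-1\}$.

The perceptron is then $s(A-A')$, where $s:\mathbb Z_{2M}\to\{-1,1\}$ equals $1$ exactly on $\{0,\ldots,M-1\}$. Every character evaluated at $A-A'$ is a product test.

The Fourier coefficients of $s$ vanish at even frequencies. At an odd frequency $j$ with $|j|<M$, the modulus is

$$\frac1{M|\sin(\pi j/2M)|}\le\frac1{|j|}.$$

Their sum is at most $2+\ln M\le d$. Q.E.D.

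*Proof of Lemma 3:* Let $I=\{0,\ldots,r\}^3$. For $j\in I$, choose signs $\epsilon(j)\in\{-1,1\}^3$ as follows. If $j_1+j_2+j_3$ is even, make all three negative. Otherwise choose an odd coordinate of $j$, make its sign positive, and make the other two negative. In multi-index notation, $\epsilon(j)^j=1$ in both cases.

Let $|j|$ denote the Euclidean norm. Define two measures:

- the first has mass $32^{-|j|^2}$ at $(32^{2j_l})_{l=1}^3$;
- the second has mass $v_j32^{-|j|^2}$ at $(\epsilon_l(j)32^{2j_l})_{l=1}^3$.

Their moments of index $i\in I$ agree exactly when

$$\sum_{j\in I}\epsilon(j)^i\,32^{-|i-j|^2}v_j=\sum_{j\in I}32^{-|i-j|^2}. \tag{5}$$

The matrix of this system has unit diagonal. Its off-diagonal absolute row sums are at most

$$\delta=\Big(\sum_{l\in\mathbb Z}32^{-l^2}\Big)^3-1<\tfrac14.$$

The all-ones vector leaves a residual of at most $2\delta$ in each row. Hence (5) has a unique solution, it is rational, and $|v_j-1|\le2\delta/(1-\delta)<1$.

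Both measures are therefore positive. The equation for $i=0$ gives them equal total mass. Normalizing yields $P_1$ and $P_{-1}$. Q.E.D.

## Appendix B: Proof of Lemma 2

*Proof:* Fix $u$ and $\kappa$, and put $\rho=\|u(1)\|>0$. Call $Q$ silent if $u$ is silent on $(Q,\kappa)$. We may assume that some query is silent.

Suppose $p\in\mathcal P_j$ takes values in $\{-1,0,1\}$. By Möbius inversion, each of its coefficients is a signed sum of at most $N^j$ values. Its absolute coefficients thus sum to at most $N^{2j}$. For every such $p\in\mathcal P_{3D}$, it follows that

$$\|u(V_cp)\|\le N^{-3D}\rho\quad\text{for every constraint }c, \tag{6}$$

$$\|u(E_\kappa p)\|\le N^{-3D}\rho\quad\text{for every silent query}. \tag{7}$$

*Step 1: An algebraic identity.* In one four-ary tree, select the root, and then select exactly two children of each selected internal node. Call the set of selected leaves a *binary set*. A *block* is the union of a binary set from each of the two trees. It has $D$ leaves.

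We claim that for every block $S$ there are integer polynomials $\lambda_\zeta(y_{S^c})$, indexed by $\zeta\in\{0,1\}^S$, such that on Boolean inputs

$$\sum_\zeta\lambda_\zeta(y_{S^c})\,e_\kappa(\zeta,y_{S^c})=1. \tag{8}$$

They have degree at most $D$ and values in $\{-1,0,1\}$.

First consider a binary set in one tree of height $j$. We construct an operator $\Lambda F=\sum_\zeta\lambda_\zeta F(\zeta,\cdot)$ with $\Lambda1=0$ and $\Lambda f_j=1$. Its multipliers depend only on the unselected leaves of that tree, have degree at most $2^j$, and take values in $\{-1,0,1\}$.

For a single leaf, take $\Lambda F=F(1)-F(0)$. For a larger tree, let $y_1,\ldots,y_4$ now denote the outputs of the four subtrees. For a selected child $i$, let $\Lambda_i$ be its operator, and let $O_i$ set its selected leaves to zero.

- Suppose the selected children are $i\in\{1,2\}$ and $i'\in\{3,4\}$. Then $\Lambda_i\Lambda_{i'}$ extracts the coefficient of $y_iy_{i'}$ in (4), which is $\pm1$. Take $\Lambda=\pm\Lambda_i\Lambda_{i'}$.
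- Suppose they are $1$ and $2$. The derivatives of (4) in $y_1$ and $y_2$ are $1-y_3-y_4$ and $y_4-y_3$. On Boolean inputs exactly one is nonzero, and it equals $\pm1$. Take
$$\Lambda=(1-y_3-y_4)\Lambda_1O_2+(y_4-y_3)O_1\Lambda_2.$$
- The case of children $3$ and $4$ is symmetric.

Each case preserves the stated properties. Finally, $e_\kappa$ is a product of $f_k$ or $1-f_k$ over the two trees. The product of their operators, with a suitable sign, gives (8).

*Step 2: Most windows have many usable outcomes.* A *state of depth $j$* is a $\{0,1\}$-valued function $\pi\in\mathcal P_{2j}$ with $\|u(\pi)\|\ge N^{-2j}\rho$. The constant $1$ is a state of depth zero. Write $1_\beta$ for the indicator of a partial assignment $\beta$, and put $T=\lfloor2^{c_0b/(2q)}\rfloor$.

Let $\pi$ be a state of depth $j<D$. Call a window *wide for $\pi$* if it has $T$ distinct outcomes $\beta$, each admitting a state $\pi'\le\pi1_\beta$ of depth $j+1$. We claim that a random window is wide with probability at least $1-n^{-2}$.

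Call an assignment $\alpha$ to the variables of one constraint *live* if

$$\|u(\pi1_\alpha)\|\ge N^{-2j-1}\rho.$$

Every constraint has a live assignment, because $\pi=\sum_\alpha\pi1_\alpha$ has at most $N$ terms. A live assignment satisfies its constraint $c$. Otherwise $\pi1_\alpha=V_c\,\pi1_\alpha$, contrary to (6).

For each variable, list the values it receives in live assignments of all constraints containing it. Let $\mathcal B$ be the set of constraints whose variables all have lists of size less than $T$. Choose each variable independently and uniformly from its list. Each constraint in $\mathcal B$ is then satisfied with probability at least $T^{-q}$. By Fact 1, the density of $\mathcal B$ is at most $T^q2^{-c_0b}\le2^{-c_0b/2}$.

By (3), all but a fraction $n^{-2}$ of the windows contain a variable with at least $T$ listed values. Fix such a window and variable. For each listed value, choose a live $\alpha$ that gives it. Summing over the at most $N$ outcomes of the window shows that some outcome $\beta$ satisfies

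$$\|u(\pi1_\alpha1_\beta)\|\ge N^{-2j-2}\rho.$$

Thus $\pi1_\alpha1_\beta$ is a state of depth $j+1$. It is nonzero, so $\beta$ agrees with $\alpha$ on the chosen variable. Distinct values therefore give distinct outcomes, which proves the claim.

*Step 3: Growing a block.* Order all leaves from left to right. A *bundle* on a set $S$ of $j\le D$ leaves is a set of outcome tuples $(\beta_i)_{i\in S}$ with three properties:

- its prefix tree has at most $T$ children at each node;
- it contains at least $\big((1-\frac1{2D})T\big)^j$ tuples;
- each tuple has an attached state $\pi\le\prod_{i\in S}1_{\beta_i}$ of depth $j$.

The empty tuple, with state $1$, is a bundle on the empty set.

Given a bundle with $j<D$, reveal the window at a later leaf. By Step 2 and Markov's inequality, with probability at least $1-2Dn^{-2}$ this window is wide for the states of at least a fraction $1-1/(2D)$ of the tuples. In that event, extend each such tuple in $T$ ways and discard the others. This gives a bundle with one more leaf. Otherwise the leaf *fails*.

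At an internal node, process the children from left to right. A successful child enlarges the current bundle. After a failed child, restore the bundle held before that child. The node succeeds as soon as two children have succeeded, and fails if three have failed.

Let $p_j$ be the largest failure probability at height $j$, over incoming bundles on at most $D-2^j$ earlier leaves. Each child uses fresh windows, so

$$p_0\le2Dn^{-2}\le\frac1{2n},\qquad p_{j+1}\le4p_j^3.$$

Hence $2p_k\le(2p_0)^{3^k}\le\sigma$.

Process both roots in turn. Except with probability $\sigma$, we obtain a bundle on a block $S$ with at least $T^D/2$ tuples. The block and the bundle depend on the windows, but not on the tables.

*Step 4: Few tables are silent.* Fix windows for which Step 3 succeeds, and fix all tables outside $S$. The remaining table entries are independent uniform bits, indexed by

$$I=\{(i,\beta):i\in S,\ \beta\text{ an outcome of window }i\}.$$

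Let $\mathcal G\subseteq\{0,1\}^I$ be the set of choices that give silent queries. Regard each tuple of the bundle as a $D$-element subset of $I$.

No tuple is shattered by $\mathcal G$. Suppose one were, and let $\pi$ be its state. For every $\zeta\in\{0,1\}^S$, there would be a silent query with $\chi_i(\beta_i)=\zeta_i$ for all $i\in S$. Denote its function $E_\kappa$ by $E^\zeta$.

Substitute the fixed outside tables into (8) and multiply by $\pi$. Since $\pi$ vanishes unless all outcomes $\beta_i$ occur,

$$\pi=\sum_\zeta E^\zeta\,\pi\lambda_\zeta.$$

Each $\pi\lambda_\zeta$ lies in $\mathcal P_{3D}$ and takes values in $\{-1,0,1\}$. By (7),

$$\|u(\pi)\|\le2^DN^{-3D}\rho<N^{-2D}\rho.$$

This contradicts the definition of a state.

Pajor's lemma [24] states that a family $\mathcal G\subseteq\{0,1\}^I$ shatters at least $|\mathcal G|$ subsets of $I$. Subsets of shattered sets are shattered. Thus, for a uniformly random $U\subseteq I$,

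$$2^{-|I|}|\mathcal G|\le\Pr(U\text{ contains no tuple of the bundle}). \tag{9}$$

Prune the prefix tree from the bottom upward. Delete each internal node with fewer than $T/(2D)$ surviving children, together with its descendants. Each of the $D$ levels removes fewer than $T^D/(2D)$ tuples. A nonempty tree therefore survives, and each of its internal nodes has at least $T/(2D)$ children.

Descend this tree, choosing at each level a child whose index belongs to $U$. Different levels use disjoint parts of $I$, so each step fails with probability at most $2^{-T/(2D)}$. The right side of (9) is thus at most $D2^{-T/(2D)}$.

For large $n$ this is at most $\sigma$, because $T=2^{\Omega(\sqrt{\log n})}$ while $D$ and $3^k$ are polylogarithmic in $n$. Adding the failure probability from Step 3 gives $2\sigma$. Q.E.D.

## Appendix C: Proof of Theorem 1

*Proof:* The number of monomials, the number of generators, and the parameters $R$, $H$, and $J$ are all $n^{O(D)}$. The polynomials can be expanded within the same time bound. The expected number of attempts is at most two. This proves the bounds on dimension and time.

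*Satisfiable formulas.* Evaluate all polynomials at a fixed satisfying assignment $\alpha^*$. Every $V_c$ vanishes, and exactly one $E_\kappa$ equals one. Three masks therefore vanish. The fourth exceeds $Z$, since its generators are nonnegative and include $E_\kappa$ itself.

Consequently, two of the values $Y_i(\alpha^*)$ equal $z_i$, and the remaining one is negative. If $t=1$, two values are positive. If $t=-1$, at least two are negative. Their majority sign is $t$.

It remains to realize these values with binary weights. The value $Y_i(\alpha^*)$ is the sum of a fixed set of coordinates of $Y=v''-v'$. For a coordinate in this set, give its encoding the weights $+1$ in $x''$ and $-1$ in $x'$. Give every other encoding alternating weights.

The entries of the encoding of $v$ sum to $4v-2J$. Its alternating sum is zero, because both runs have even length. The resulting vector $w_i\in\{-1,1\}^d$ satisfies

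$$w_i^Tx=4Y_i(\alpha^*).$$

This proves Part 1).

*Unsatisfiable formulas.* Write $\mathrm e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. We first show that, before the rejection in Step 4),

$$|E[t\,\mathrm e(\xi^TY)]|\le3\sigma\qquad\text{for all }\xi\in(\mathbb R/\mathbb Z)^{d_0}. \tag{10}$$

The vector $\xi$ defines three additive maps with $\xi^TY=\sum_i u_i(Y_i)$. The pair $(t,z)$ is independent of the masks. Hence the expectation in (10) is the product of

$$E\Big[t\,\mathrm e\Big(\sum_i z_iu_i(1)\Big)\Big]\quad\text{and}\quad E\,\mathrm e\big(-u_1(X_{00}+X_{11})-u_2(X_{01})-u_3(X_{10})\big).$$

Both factors have modulus at most one.

Suppose $\|u_i(1)\|\le\rho_0$ for all $i$. Choose real representatives in $[-\rho_0,\rho_0]$ and expand the exponential in the first factor through degree $r$. By Lemma 3, the polynomial part contributes zero. The remainder is at most

$$(6\pi Z\rho_0)^{r+1}\le2^{-r^2}\le\sigma.$$

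Otherwise choose $i$ with $\|u_i(1)\|>\rho_0$, and choose a mask $X_\kappa$ occurring in $Y_i$. By Lemma 2, outside a set of queries of probability $2\sigma$, some generator $g$ of $(Q,\kappa)$ satisfies $\|u_i(g)\|>\eta\rho_0$.

Given such a query, the coefficients of the masks are independent. The coefficient of $g$ contributes a factor of modulus

$$\big(\cos\pi\|u_i(g)\|\big)^R\le\exp(-R\eta^2\rho_0^2)=\exp(-r^2)\le\sigma.$$

The second factor is therefore at most $3\sigma$ in modulus. This proves (10).

Now take a product test. Regard $\phi$ and $\psi$ as functions of $v'$ and $v''$, and extend them by zero outside $\{1,\ldots,J\}^{d_0}$. Rejected attempts then contribute zero. Fourier inversion gives

$$E[t\,\phi(v')\psi(v'+Y)]=J^{-d_0}\int\hat\phi(-\xi)\,\hat\psi(\xi)\,E[t\,\mathrm e(\xi^TY)]\,d\xi.$$

By (10), the Cauchy–Schwarz inequality, and Parseval's identity, the modulus is at most

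$$3\sigma J^{-d_0}\|\phi\|_2\|\psi\|_2\le3\sigma.$$

Conditioning on acceptance multiplies this by at most two. Lemma 1 now gives Part 2). Q.E.D.

## Appendix D: Proof of Theorem 2

*Proof:* We choose $k$ so that, for large $n$,

$$6d\,n^{-3^k}\le\frac1{8\nu^2}. \tag{11}$$

For Part 1), take a constant $k$ with $3^k\ge c2^k(2C+1)+1$. Then (11) holds, and $d$ is polynomial in $n$.

For Part 2), we may increase $\gamma$ to assume $\gamma\ge1$. Choose $a$ with $a(\log3-\gamma)>\gamma$, and take the largest $k$ with $2^k\le(\log n)^a$. Then

$$3^k\log n\ge\tfrac13(\log n)^{a\log3+1},\qquad \log(d\nu^2)=O\big((\log n)^{(a+1)\gamma}\big).$$

The first quantity dominates, so (11) holds. Here $d$ and $\nu$ are quasi-polynomial in $n$.

Given a formula, run the supposed learner on the samples of Section IV, stopping it at its time bound. Reject if it returns no classifier. Otherwise let $K$ be the number of weight vectors it lists.

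Draw $O(\nu^4\log(K+2))$ fresh samples. Estimate the correlation of $\operatorname{sgn}(w^Tx-\theta)$ for each listed $w$ and every $\theta$, including the constant classifiers. Uniform convergence for thresholds on a line, with a union bound over the vectors, makes all errors smaller than $1/(8\nu^2)$ with probability at least $0.99$. Accept if some estimate has modulus at least $1/(4\nu^2)$.

If the formula is satisfiable, the learner succeeds with probability at least $2/3$. For each of the three output forms, some tested perceptron then has absolute correlation at least $1/(2\nu^2)$. This follows from the definition of weakness, from (1), or from (2), respectively. We accept with probability at least $0.66$.

If the formula is unsatisfiable, Theorem 1 and (11) show that we accept with probability at most $0.01$.

Stopping the procedure at a large constant multiple of its expected time bound preserves a constant gap. It thus decides 3-SAT in randomized polynomial time in Part 1), and in randomized quasi-polynomial time in Part 2). Q.E.D.

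## Appendix E: Proof of Theorem 3

*Proof:* Let $m=\lceil\log(2d+1)\rceil$ and $s_i=2w_i^Tx+1$. Then $1\le|s_i|\le2^m$ and $\operatorname{sgn}s_i=h_i(x)$. Following [13], put

$$p(s)=(s-1)\prod_{j=1}^m(s-2^j)^2,\qquad A(s)=p(s)-p(-s),\qquad B(s)=-p(s)-p(-s).$$

For $1\le s\le2^m$, some $j\in\{1,\ldots,m\}$ satisfies $2^{j-1}\le s\le2^j$. Hence $0\le p(s)\le-p(-s)/9$. It follows that $B(s)>0$ and $1\le A(s)/B(s)\le5/4$.

Since $A$ is odd and $B$ is even, $\sum_iA(s_i)/B(s_i)$ is nonzero and has sign $C^*(x)$. Clearing denominators gives an integer polynomial $G$ with $tG\ge1$.

Express $G$ in the variables $(1+x_j)/2$. Its degree is at most $6m+3$, and its absolute coefficients sum to at most some $W_0=2^{O(m^2)}$. Under any distribution, some monomial $\mu$ therefore has $|E[t\mu]|\ge1/W_0$. The function $2\mu-1$ is a perceptron. Either it or the constant $1$ has absolute correlation at least $1/W_0$.

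Guess $6m+3$ indices from $\{0,\ldots,d\}$ and ignore the zeros. Output their conjunction, as a $\pm1$-valued perceptron, with a random sign. This succeeds with probability at least $\frac12(d+1)^{-(6m+3)}$. Taking $W=\max\{W_0,2(d+1)^{6m+3}\}$ proves the first statement.

For the second, use boosting with equal votes (cf. [26]). Put $\delta=1/W$, and weight each training sample by $\exp(-\delta t\sum_jh_j(x))$, where the sum runs over the perceptrons kept so far. Guess until a perceptron has correlation at least $\delta$ under the normalized weights, and keep it.

Each round multiplies the total weight by at most $\cosh\delta-\delta\sinh\delta\le1-\delta^2/2$. After more than $2W^2\ln M$ rounds, the total weight is below one. Every sample is then classified correctly. Q.E.D.
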